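# Same Blocks, Different Surroundings: How to Find Shared Structure in Polynomial Time when the Rest of Each Graph is Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared stochastic block model describes what several unaligned graphs have in common: $s$ of the $B$ blocks of each graph are connected in the same way, and nothing is assumed about the others. Choosing the shared blocks is NP-hard and inapproximable. But is shared structure hard to find when it is really there? We show that it is not, if the shared parameters and their correspondence are random, even when all other parameters of every graph are arbitrary. For polynomially many graphs, we compute in time $B^{O(\log(2B/s))}$ a list that contains the shared blocks and their exact correspondence. This is polynomial time whenever any constant fraction of the blocks is shared, and it yields a model at least as likely as the planted one. We also give evidence that the exponent has the right order, from the planted clique problem and from a lower bound for subgraph counts.

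## Introduction

When we compare the brain networks of several patients, or the interaction networks of several species, we expect part of the wiring to recur and the rest to be individual. The recurring part is what we want to find. It need not look unusual inside any one graph, it may be a small fraction of each graph, and no vertex labels tell us where it is.

Kumpulainen et al. (2025) formalize this task with the shared stochastic block model (SSBM). They prove that selecting the shared blocks is NP-hard and inapproximable, even for two graphs whose partitions into blocks are given. Their greedy algorithm and their main integer program range over all $B^n$ tuples of blocks from $n$ graphs, and they ask for methods that scale to many graphs. This leaves open whether an efficient method can be trusted to find shared structure that is present.

We give such a method for random shared structure. An adversary designs each graph outside its shared blocks, including all edges between shared and individual blocks. The shared parameters are then drawn at random and inserted into each graph in random order. If, say, one percent of the blocks are shared, we recover them in polynomial time. We know of no earlier polynomial-time guarantee in which most of *every* input graph is arbitrary.

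Our starting point is an idea of Ding and Li (2022) for matching two random matrices. One guesses a few corresponding pairs and then repeatedly builds more features, each less correlated across the graphs than before. In our setting the individual blocks can contribute $\sqrt B$ times more to a feature than the shared blocks do. Deleting suspicious blocks is no remedy, since the shared blocks may look just as suspicious.

We therefore clean the features instead of the graph, by a ridge regression on held-out blocks. This changes the features by much more than the correlation we want to keep. Our main technical result is that it nevertheless only multiplies the useful correlation by a positive number, up to small errors. A convex projection then turns the features into a short list of candidate pairs, from which we recover the shared blocks exactly.

## Preliminaries

Each graph $G_1,\dots,G_n$ comes with a partition into at most $B$ nonempty blocks. In a stochastic block model (Holland, Laskey, and Leinhardt 1983), edges are independent and appear with probability $\theta^k_{uv}$ between blocks $u$ and $v$ of $G_k$. The models *share $s$ blocks* if there are injections $\sigma_k$ from $[s]$ to the blocks of $G_k$ for which $\theta^k_{\sigma_k(i)\sigma_k(j)}$ is the same for all $k$. The problem SSBM-FIXED of Kumpulainen et al. asks for the injections of maximum likelihood.

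Our search uses only the *density matrices* $Y^k\in[0,1]^{B\times B}$. For $u\ne v$, the entry $Y^k_{uv}$ is the fraction of vertex pairs between the two blocks that are edges. All other entries are zero. We take the graphs to be undirected. For directed graphs, averaging $Y^k$ with its transpose gives the same setting with half the variance.

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Row $u$ of a matrix $f$, as a column vector, is $f_u$ or $f(u)$. Logarithms are in base two. We treat eigendecompositions and semidefinite programs as exactly solvable in polynomial time.

We use the inequalities of Hoeffding, McDiarmid, and Efron–Stein. We also use convex concentration: a convex $\rho$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\rho^2}$ (Boucheron, Lugosi, and Massart 2013). Finally, we need four elementary facts.

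**(F1)** If $\sigma$ is a uniform bijection between two sets of size $N$, then for any vectors $a_u,b_v$,
$$\mathbb E\Big\|\sum_u a_ub_{\sigma u}^\top-\frac1N\Big(\sum_u a_u\Big)\Big(\sum_v b_v\Big)^{\!\top}\Big\|_F^2\le\frac{\sum_u|a_u|^2\sum_v|b_v|^2}{N-1}.$$
This is the variance formula for permutation statistics, applied entrywise.

**(F2)** For random vectors, $\|\mathbb E XX'^\top\|_F^2\le\mathbb E|X|^2\,\|\mathbb EX'X'^\top\|$, by Cauchy–Schwarz on each row.

**(F3)** If $A,A'$ are orthogonal projections of corank at most $r$, then $|\operatorname{tr}(AKA')-\operatorname{tr}K|\le2\sqrt r\,\|K\|_F$.

**(F4)** If $(\xi_i,\xi_i')$ are independent pairs of centered variables in $[-1,1]$, then $\operatorname{Var}(\xi^\top N\xi')\le2\|N\|_F^2$.

## Problem Definition

Fix a distribution $\mathcal D$ on $[0,1]$ with mean $\mu$ and variance $\gamma>0$.

**Problem 1 (PLANTED-SSBM).** *For each $k\in[n]$, an adversary fixes the blocks of $G_k$ and their sizes, a set $S_k$ of $s$ blocks, and every parameter $\theta^k_{uv}$ with $\{u,v\}\not\subseteq S_k$. We then draw independent uniform bijections $\sigma_k:[s]\to S_k$ and independent shared parameters from $\mathcal D$, and sample the graphs. Given the graphs, their partitions, $s$, and $\gamma$, find the planted solution $\{(\sigma_1(i),\dots,\sigma_n(i)):i\in[s]\}$.*

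The adversary can fill the graphs with further shared structures that are indistinguishable from the planted one. We must therefore allow a list of answers.

**Theorem 1.** *For every $\gamma>0$ and integer $D\ge1$ there is a constant $C$ with the following property. If $n\le B^D$ and $s\ge C\log B$, then a randomized algorithm, given the density matrices, runs in time*
$$B^{\,C\log(2B/s)}$$
*and outputs a list that contains the planted solution with probability at least $1-B^{-D}$.*

The most likely member of the list is then a solution of SSBM-FIXED that is at least as likely as the planted one. The theorem allows all block sizes, including the single-vertex blocks used in the NP-hardness proof. For example, take any two graphs on $B$ vertices, choose $B/100$ vertices in each, and overwrite both chosen subgraphs with the same random graph in random order. We find a common induced subgraph of that size in polynomial time.

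Next we give two reasons to expect that the exponent must grow like $\log(B/s)$. Both adapt standard arguments.

**Theorem 2.** *Let $n=2$, let all blocks be single vertices, let $S_1,S_2$ be uniformly random, and let all parameters be fair coins in $\{0,1\}$.*

1. *Finding a planted clique of size $s$ in a random graph on $B$ vertices reduces in polynomial time to listing the planted solution.*
2. *Let $s\le B/2$, and let $p$ be a polynomial in the edges whose monomials each touch at most $2\log(B/s)$ vertices of each graph. Then $|\mathbb Ep-\mathbb E_0p|\le2(s/B)\sqrt{\operatorname{Var}_0p}$, where the subscript $0$ refers to two independent uniform graphs.*

Planted cliques of size $B^\delta$ are conjectured to need time $B^{\Omega(\log B)}$ for some $\delta>0$ (Manurangsi, Rubinstein, and Schramm 2021). Under this conjecture, Theorem 1 is optimal at $s=B^\delta$ up to the value of $C$.

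*Proof.* Let $G$ contain a planted clique $S$, and draw a uniform graph $G_1$. Let $G_2$ agree with $G_1$ exactly on the edges of $G$, and then relabel $G_2$ at random. This is an instance with $S_1=S$, so we can check each listed set for being a clique.

For the second claim put $\alpha=s/B$. Let $\chi_F$ be the product of the $\pm1$ edge variables over an edge set $F$ that touches $v$ vertices. Then $\mathbb E\chi_F(G_1)\chi_{F'}(G_2)$ is the probability that $\sigma_2\sigma_1^{-1}$ maps $F$ onto $F'$. It vanishes unless $F'\cong F$, and then it is at most $\alpha^v$ divided by the number of labelled copies of $F$. So each isomorphism class adds at most $\alpha^{2v}$ to the sum of squares of these expectations. The total is at most $\sum_{2\le v\le2\log(1/\alpha)}2^{v^2/2}\alpha^{2v}\le2\alpha^2$. The products $\chi_F\chi_{F'}$ are orthonormal under $\mathbb E_0$, and Cauchy–Schwarz gives the claim. ∎

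## Algorithms

We match $G_1$ with each other graph and combine the results at the end. Throughout, $B$ is sufficiently large. After conditioning on the densities outside the shared blocks, two density matrices form the following object.

An *$\alpha$-pair* consists of symmetric matrices $Y,Y'\in[0,1]^{B\times B}$, sets $S,S'$ of equal size at least $\alpha B$, and a uniform bijection $\sigma:S\to S'$. Given $\sigma$, the *links* $(Y_{uw},Y'_{\sigma u,\sigma w})$, for unordered pairs of distinct $u,w\in S$, are independent with means $\mu$ and covariance $\gamma$. The law of a link depends only on its two positions, and the law of each entry only on its own position. All other entries are fixed.

A pair of blocks $(u,v)$ is *true* if $u\in S$ and $v=\sigma u$. A list of pairs is *$\Lambda$-good* if it has at most $\Lambda B$ members, of which at least $B/\Lambda$ are true. Primed symbols always refer to $Y'$.

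### Feature Expansion from a Few Seeds

Suppose that we know $2jq$ true pairs, called *seeds*, with first coordinates $z^\pm_{ab}$ for $a\in[j]$ and $b\in[q]$. Let $\varepsilon$ and then $c_0$ be sufficiently small absolute constants. For an integer $T\ge0$, put
$$\lambda=B/\varepsilon,\quad p_t=2^{-t-3},\quad M_t=q^{j2^t},\quad\eta_t=M_t^{-4/5},\quad\beta=c_0\alpha^3\gamma^{2j},\quad L=\beta^{-2^{T+4}}.$$

For a matrix $X$ with at most $B$ rows, each of norm at most one, let $\operatorname{Low}(X,\eta)$ be the projection onto the eigenvectors of $X^\top X/B$ with eigenvalue at most $\eta$. Its corank is at most $1/\eta$.

Let $\mathcal K$ be the set of matrices $y$ such that $yy^\top\preceq\Gamma$ for some symmetric $\Gamma$ with $\Gamma_{uu}\le4L^4$ and $|\Gamma_{uv}|\le L^4\eta_T^{1/3}$ for $u\ne v$. By Schur complements, $\mathcal K$ is convex and projecting onto it is a semidefinite program.

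> **Algorithm 1: Expand.** Steps 1–3 run on $Y$ and on $Y'$ separately.
>
> 1. Put each non-seed block independently into one of the layers $V_0,U_0,\dots,V_T,U_T,V_{T+1}$, or discard it. Each layer with index $t$ has probability $p_t$.
> 2. For $u\in V_0$, set $\Phi_0(u)=\bigotimes_{a=1}^j q^{-1/2}\big(Y_{uz^+_{ab}}-Y_{uz^-_{ab}}\big)_{b\in[q]}$.
> 3. For $t=0,\dots,T$:
>    - Set $Q_t=\operatorname{Low}(\Phi_t,\eta_t)$, $R_t=(I+Y_{U_tV_t}^\top Y_{U_tV_t}/\lambda)^{-1}$, and $f_t=R_t\Phi_tQ_t/\sqrt B$.
>    - For $u\in V_{t+1}$, set $x_t(u)=\sum_{w\in V_t}Y_{uw}f_t(w)$.
>    - If $t<T$, let $\hat x_t$ have rows $x_t(u)/\sqrt{1+|x_t(u)|^2}$. Set $A_t=\operatorname{Low}(\hat x_t,\eta_t)$ and $\Phi_{t+1}(u)=(A_t\hat x_t(u))^{\otimes2}$.
> 4. Let $y$ be the point of $\mathcal K$ nearest to $x_T$ in Frobenius norm.
> 5. Return all $(u,v)\in V_{T+1}\times V'_{T+1}$ with $\langle y_u,x_T'(v)\rangle>|x_T'(v)|/L^2$.

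Each round squares the number of features and roughly squares their correlation. If the number starts far above the inverse correlation, it stays so. The matrix $R_t$ is the cleaning step.

**Proposition 3.** *Suppose that $M_0\ge\beta^{-600}$ and $\log^{10}B\le M_T\le B^{1/1000}$. Fix any distinct $z^\pm_{ab}\in S$ and use their true pairs as seeds. There is an event $\mathcal E$ with $\Pr(\mathcal E\mid Y,Y',\sigma)\ge3/4$ such that*
$$\Pr(\mathcal E\text{ holds and the output is not }L^9\text{-good})\le B^{-1/20}.$$

Note that $L^9\le M_T$. We prove the proposition in the Analysis section, and first derive Theorem 1 from it.

### Good Lists without Seeds

From here to the end of this section, constants may depend on $\gamma$ and $D$.

**Lemma 4.** *There is $c_1>0$ such that for $\alpha\ge B^{-c_1}$ we can compute, in time $B^{O(\log(2/\alpha))}$, a family of lists that contains a $(2/\alpha)^{O(1)}$-good list with probability at least $1-B^{-1/100}$.*

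*Proof.* Given the instance, call a tuple of true seeds *useful* if Expand returns an $L^9$-good list with probability at least $1/2$. Apply Markov's inequality twice to Proposition 3. With probability at least $1-B^{-1/50}$, all but a $B^{-1/50}$ fraction of the tuples are useful.

Take $j=\lceil\log(2/\alpha)\rceil$, $q=\lceil(8/(c_0\gamma^2))^{600}\rceil$, and the least $T$ with $M_T\ge\log^{10}B$. Then $\beta^{-600}\le M_0\le(2/\alpha)^{O(1)}$, so the proposition applies if $c_1$ is small. Run Expand $B$ times on each of the at most $B^{4jq}$ possible seed tuples. If $\alpha\le1/\log B$, then $T=0$ and we are done.

Otherwise we obtain a $\Lambda$-good list with $\Lambda=\log^{O(1)}B$, and use it to seed a second run. Take $j=4000$, $q=\lceil\sqrt{\log B}\rceil$, and $T=0$. The proposition applies again, now with $L^9=(2/\alpha)^{O(1)}$. We need $m=2jq$ seeds. The good list contains at least $(B/2\Lambda)^m=B^{m-o(1)}$ tuples of distinct true pairs, and at most $B^{m-1/50}$ of them are not useful. So a random tuple from the list is useful with probability $B^{-o(1)}$. Running Expand on $B$ random tuples from every list completes the proof. ∎

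### From Good Lists to Shared Blocks

Let $m=\lceil C_2\log B\rceil$ for a large constant $C_2$. Given $2m$ seeds $(z_i^\pm,z_i'^\pm)$, define
$$\operatorname{score}(u,v)=\frac1m\sum_{i=1}^m\big(Y_{uz_i^+}-Y_{uz_i^-}\big)\big(Y'_{vz_i'^+}-Y'_{vz_i'^-}\big).$$

**Lemma 5.** *Suppose that the seeds are true and distinct.*

1. *Fix $\sigma$ and $u\in S$. Let the seeds be drawn from a set $X\subseteq S$, independently of the links between $u$ and $X$. With probability $1-O(B^{-3D-1})$, the only $v$ with $\operatorname{score}(u,v)>\gamma$ is $\sigma u$.*
2. *If the seeds are uniformly random, then with probability $1-O(B^{-3D})$ the pairs with score above $\gamma$ are exactly the true pairs.*

*Proof.* For the first claim, condition on the seeds and all other links, and drop the term in which $u$ is a seed, if there is one. The remaining terms are independent and bounded. Their mean is $2\gamma$ if $v=\sigma u$ and zero otherwise. Apply Hoeffding's inequality and a union bound.

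For the second claim, by symmetry only $u\notin S$ and $v\notin S'$ remain. Their rows are fixed, and the sequences $(z_i^\pm)$ and $(z_i'^\pm)$ are independent and uniform. Given the second sequence and the unordered pairs $\{z_i^+,z_i^-\}$, the terms have independent uniform signs. Hoeffding's inequality applies again. ∎

For an injection $\pi$ defined on a set of $s$ blocks, let $\operatorname{val}(\pi)=\sum_{u<w}(Y_{uw}-\bar Y)Y'_{\pi u,\pi w}$. Both the sum and the average $\bar Y$ run over the pairs in the domain of $\pi$.

**Lemma 6.** *If $|S|=s\ge C\log B$, then with probability $1-O(B^{-3D})$ the map $\sigma$ is the unique maximizer of $\operatorname{val}$ among injections with domain $S$.*

*Proof.* Fix $\sigma$, and let $\pi$ differ from it on $i\ge1$ blocks. Between $i(s-2)/2$ and $is$ pairs change their image. With $\mu$ in place of $\bar Y$, each of them adds $\gamma$ to the mean of $\operatorname{val}(\sigma)-\operatorname{val}(\pi)$. This difference depends on at most $2is$ links, each with influence at most four. By McDiarmid's inequality it exceeds $\gamma is/4$ except with probability $e^{-\Omega(\gamma^2is)}$. We take a union bound over $i$ and the at most $B^{2i}$ choices of $\pi$. Finally, $|\bar Y-\mu|\le\gamma/8$ except with probability $2e^{-\Omega(\gamma^2s^2)}$, so restoring $\bar Y$ costs at most $\gamma is/8$. ∎

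*Proof of Theorem 1.* We first list $\sigma$ for one pair of graphs, with failure probability $O(B^{-3D})$. Put $\alpha=s/B$. If $\alpha<B^{-c_1/2}$, we can afford to try all $B^{4m}$ seed tuples in Lemma 5(2).

Otherwise, split the blocks of each graph at random into parts $0,\dots,r$, with $r=300D$. Let $X_i$ be the set of $u\in S$ for which both $u$ and $\sigma u$ lie in part $i$. By the Chernoff bound, each $X_i$ has size $\Omega(\alpha B)$, except with superpolynomially small probability.

Consider the principal submatrices on parts $1,\dots,r$. Condition on the parts, on the sets $X_i$ and $\sigma X_i$, on $\sigma$ elsewhere, and on the submatrix entries that are not inside some $X_i$ or $\sigma X_i$. If a conditioned entry has an endpoint in $X_i$ or $\sigma X_i$, then its linked entry, if any, lies in no submatrix. So the submatrices, padded with zeros, are independent $\Omega(\alpha)$-pairs. Applying Lemma 4 to each, we obtain a $\Lambda$-good list with $\Lambda=(2/\alpha)^{O(1)}$, except with probability $B^{-3D}$.

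From every list we draw $2m$ random pairs, and repeat this $B(2\Lambda^2)^{2m}$ times. Except with probability $e^{-B}$, some draw consists of distinct true pairs. For each draw we form a new list, which pairs every block in part $0$ of $Y$ with its best-scoring block in part $0$ of $Y'$. The links between $X_0$ and $X_1\cup\dots\cup X_r$ were not read before. So by Lemma 5(1), the first successful draw gives a list of at most $B$ pairs whose true pairs are exactly those of $X_0$.

From every new list we again draw $2m$ pairs, $B\cdot O(1/\alpha)^{2m}$ times. The first successful draw from the correct list is a uniform tuple from $X_0$. As $X_0$ is a random subset of $S$ independent of the instance, Lemma 5(2) shows that thresholding the scores returns $\sigma$. We keep all outputs that are matchings of size $s$. Since $m=O(\log B)$, the total time is $B^{O(\log(2/\alpha))}$.

We do this for $G_1$ and each $G_k$, obtaining lists $\mathcal L_2,\dots,\mathcal L_n$. For every set of blocks of $G_1$ that occurs as a domain in all of them, we output one candidate. It takes from each $\mathcal L_k$ the matching with that domain and the largest value. By Lemma 6 and a union bound over $k$, the candidate for $S_1$ is the planted solution with probability at least $1-B^{-D}$. ∎

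## Related Work

**Sharing.** The SSBM, its hardness, and practical methods for fitting it are due to Kumpulainen et al. (2025). Their synthetic experiments also draw the shared parameters independently from a fixed distribution. Statistical limits for aligning graphs that overlap only partly are given by Huang, Song, and Yang (2024) and by Shiu, Cheng, and Wang (2026).

**Matching.** Correlated random graphs can be matched in quasi-polynomial time (Barak et al. 2019), and in polynomial time at large constant correlation (Mao, Rudelson, and Tikhomirov 2023; Mao et al. 2023). Ding and Li (2022, 2023) reach every constant correlation for Gaussian matrices and dense graphs, which corresponds to $s=B$. The guessed seeds and the growing number of features are their ideas. Completing a matching from logarithmically many seeds is standard in this literature.

**Robustness.** Closest to our work is Li (2024), who adds spectral preprocessing to the Ding–Li iteration and tolerates corruption of a principal submatrix on an $o(\log^{-20}B)$ fraction of the indices. That adversary may see the random data. Ours may not, but it controls all entries outside a small principal submatrix. Ameen and Hajek (2023) study statistical limits under corrupted nodes. Random planting in an adversarial host appears in David and Feige (2016), and list recovery from mostly untrusted data in Charikar, Steinhardt, and Valiant (2017).

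**Hardness.** Abram et al. (2023) conjecture that a planted random subgraph of size $B^{1-\Omega(1)}$ is hard to detect, and Bogdanov et al. (2024) prove this for low-degree polynomials. The calculation in Theorem 2(2) is of the same kind as theirs and that of Ding, Du, and Li (2023).

**Techniques.** Our analysis combines leave-one-out resolvent identities with interpolation between independent and coupled variables, as in Chatterjee (2014). The final projection is related to the convex decompositions surveyed by Gowers (2010).

## Analysis

We now prove Proposition 3. All implied constants are absolute. *With high probability* means with probability $1-O(B^{-1/10})$, and *negligible* means of Frobenius norm $O(B^{-1/10})$. The numbers $1/\alpha$, $1/p_T$, $L$, and $1/\eta_t$ are at most $M_T\le B^{1/1000}$, so negligible errors are absorbed by the other error terms below.

**Bounded Features.** Let $\mathcal E$ be the event that, in both matrices and for all $t\le T$,
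$$\sum_{u\in V_{t+1}}|x_t(u)|^2\le\lambda/p_t.$$

**Lemma 7.** $\Pr(\mathcal E\mid Y,Y',\sigma)\ge3/4$.

*Proof.* Fix the instance and the layers $V_0,U_0,\dots,V_t$. This fixes $F=\Phi_tQ_t$, and $\|F\|_F^2\le B$. Let $Y_u$ be row $u$ of $Y$ restricted to $V_t$. By the singular value decomposition, $\|Y_{U_tV_t}R_t\|^2\le\lambda/4$. Hence $\sum_{u\in U_t}|F^\top R_tY_u|^2\le\lambda B/4$.

By the Sherman–Morrison formula, moving $u$ from $U_t$ to $V_{t+1}$ multiplies $R_tY_u$ by a scalar in $[1,1+\varepsilon]$. Given the positions of all other blocks, $u$ is half as likely to be in $V_{t+1}$ as in $U_t$. Therefore $\mathbb E\sum_{u\in V_{t+1}}|x_t(u)|^2\le\lambda/4$. Markov's inequality and $\sum_tp_t\le1/4$ give the claim. ∎

**Exposure.** The *core* of layer $V_t$ is $J_t=\{u\in V_t\cap S:\sigma u\in V'_t\}$. We define the core $J_t^*$ of $U_t$ in the same way, with $J^*_{T+1}$ empty. With high probability the cores of all layers with index $t$ have size at least $a_tB$, where $a_t=\alpha p_t^2/2$. We assume this from now on.

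When we analyze index $t$, we write $J=J_t$ and $J^*=J_t^*$ and condition on the following data:

- the layers, the cores and their images, and $\sigma$ outside $J\cup J^*$;
- all entries read up to the computation of $f_t$ and $f_t'$ (of $x_T$ and $x_T'$ if $t=T+1$), except those with an endpoint in $J$ or $\sigma J$.

An exposed entry at $J^*$ has the form $Y_{zw}$ with $z\in J^*$ and $w\in V_t\setminus J$. Its linked entry, if there is one, is not read, because $\sigma w\notin V'_t$. The same holds for $Y'$. So the likelihood of the exposed entries does not depend on $\sigma$ inside $J\cup J^*$, and $\sigma$ remains uniform on each of the two cores.

For $u\in J$, let $\zeta_u$ and $\zeta'_{\sigma u}$ be the unexposed entries read so far at $u$ and at $\sigma u$. Different $u$ involve disjoint sets of links, none of which is exposed. So given $\sigma$, the pairs $(\zeta_u,\zeta'_{\sigma u})$ are independent and have their original laws. The law of the unexposed entries of either matrix alone does not depend on $\sigma$. All expectations below are conditional on the exposed data. We never condition on $\mathcal E$.

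**The Effect of Cleaning.** We track the matrix
$$K_t=\sum_{u\in J_t}f_t(u)f_t'(\sigma u)^\top.$$
By construction, $\|f_t\|_F\le1$ and $\|f_t\|^2\le\eta_t$.

Fix $t\le T$. If $t=0$, put $\Psi=\Phi_0$ and $W=Q_0$. Otherwise let $\Psi$ have rows $\hat x_{t-1}(u)^{\otimes2}$, and put $W=(A_{t-1}\otimes A_{t-1})Q_t$. In both cases $\Phi_tQ_t=\Psi W$ and $|\Psi_u|\le1$. The row $\Psi_u$ is a function of $\zeta_u$ if $u\in J$, and is fixed otherwise.

Let $H$ be the antisymmetric matrix on $U_t\cup V_t$ with $H_{zu}=Y_{zu}/\sqrt\lambda$ for $z\in U_t$ and $u\in V_t$, and with zeros inside each layer. Write $h_u$ for its column $u$. Extend $\Psi$ by zero rows on $U_t$, and put $g=(I+H)^{-1}\Psi$. The rows of $g$ in $V_t$ form $R_t\Psi$. Since $\|(I+H)^{-1}\|\le1$, we have
$$g^\top g\preceq\Psi^\top\Psi,\qquad K_t=W^\top\Big(\frac1B\sum_{u\in J}g_ug_{\sigma u}'^\top\Big)W'.$$

For a set $X$, put $\bar g_X=\sum_{u\in X}\mathbb Eg_u/\sqrt{B|X|}$. The next lemma is proved in the Appendix.

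**Lemma 8.** *With high probability and up to a negligible error,*
$$\frac1B\sum_{u\in J}g_ug_{\sigma u}'^\top=\sum_{X\in\{J,J^*\}}b_X\,\bar g_X\bar g_{\sigma X}'^\top+\widetilde{\mathbb E}\Big[\frac1B\sum_{u\in J}w_uD_u\Big],\tag{1}$$
*where $|b_X|\le2$ and*
$$D_u=\operatorname{Cov}(\Psi_u,\Psi'_{\sigma u})+g^\top\operatorname{Cov}(h_u,\Psi'_{\sigma u})+\operatorname{Cov}(\Psi_u,h'_{\sigma u})\,g'.$$
*The covariances are taken given $\sigma$. The expectation $\widetilde{\mathbb E}$ is over jointly distributed weights $w_u\in[1/2,2]$ and fresh copies of $g$ and $g'$ with their true marginal laws. In particular, the right side of (1) does not depend on the unexposed entries.*

**One Round.** We show that the trace of $K_t$ stays large and is spread over many directions. Define $\tau_0=\beta$ and $\tau_t=\beta^{t+1}\tau_{t-1}^2$, so that $\tau_t=\beta^{2^{t+2}-t-3}$.

**Lemma 9.** *Except with probability $O((T+1)B^{-1/10})$, the event $\mathcal E$ implies that for all $t\le T$,*
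$$\operatorname{tr}K_t\ge\tau_t,\qquad\|K_t\|_F\le\tfrac1{100}\sqrt{\eta_t}\,\operatorname{tr}K_t.\tag{2}$$

*Proof.* The rows of $\Psi$ are independent, so $\mathbb E\|\Psi^\top\Psi-\mathbb E\Psi^\top\Psi\|_F^2\le B$. By the definition of $Q_t$, with high probability
$$\|W^\top\mathbb E[\Psi^\top\Psi]W\|\le2\eta_tB.\tag{3}$$
The same holds for $Y'$, as do all one-matrix bounds below. The right side of (1) is deterministic given $\sigma$, so in bounding it we may treat all projections as fixed matrices. For a fresh copy of $g$, (3) gives
$$\widetilde{\mathbb E}\|gW\|^2\le2\eta_tB+\sqrt B\le3\eta_tB.\tag{4}$$
Hence $|W^\top\bar g_X|^2\le3\eta_t$, and the rank-one terms of (1) contribute $O(\eta_t)$ to $K_t$ in Frobenius norm.

*The first round.* For $t=0$, the links to the seeds differ from the links to $U_0$ and $U_0'$. So $D_u=\operatorname{Cov}(\Psi_u,\Psi'_{\sigma u})=(2\gamma/q)^jI$. Thus $K_0$ equals $\kappa(2\gamma/q)^jQ_0Q_0'$ with $\kappa\ge a_0/2$, plus an error of Frobenius norm $O(\eta_0)$. The error has trace $O(\sqrt{M_0}\,\eta_0)=O(\eta_0^{3/8})$.

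We have $\operatorname{tr}Q_0Q_0'\ge M_0-2/\eta_0\ge M_0/2$. So the main term has trace at least $2\beta$, and its Frobenius norm is at most $2\eta_0^{5/8}$ times its trace. Since $\eta_0\le\beta^{480}$, this proves (2) for $t=0$.

*Decomposing the features.* Let $t\ge1$ and assume (2) for $t-1$. Write $f,K,A,\eta$ for the objects of index $t-1$, so that $\eta_t=\eta^2$. For $u\in J$, split $x_u=x_{t-1}(u)$ into its mean $m_u$ and its fluctuation $\xi_u=\sum_w\tilde Y_{uw}f_w$, where $\tilde Y=Y-\mathbb EY$. Then
$$\mathbb E|\xi_u|^2\le1,\qquad\mathbb E\xi_u\xi_u^\top\preceq\eta I,\qquad\mathbb E\xi_u\xi_{\sigma u}'^\top=\gamma K.$$
Put $\omega_u=1/(1+\mathbb E|x_u|^2)$ and $\nu_u=\omega_um_u$. Write $\Psi_u-\mathbb E\Psi_u=\Psi_u^{\rm lin}+\Psi_u^{\rm quad}+\Psi_u^{\rm rem}$, where
$$\Psi_u^{\rm lin}=\nu_u\otimes\xi_u+\xi_u\otimes\nu_u,\qquad\Psi_u^{\rm quad}=\omega_u\sum_{w\ne v}\tilde Y_{uw}\tilde Y_{uv}\,f_w\otimes f_v.$$

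The remainder is the centered version of $(\Psi_u-\omega_ux_u^{\otimes2})+\omega_u\sum_w\tilde Y_{uw}^2f_w^{\otimes2}$. The first summand has norm at most $\omega_u\big||x_u|^2-\mathbb E|x_u|^2\big|$. By (F4) and $\|ff^\top\|_F^2\le\eta$, we have $\operatorname{Var}|x_u|^2=O(\eta)(1+|m_u|^2)$. The second summand has variance at most $\sum_w|f_w|^4\le\eta$. Hence
$$\mathbb E|\Psi_u^{\rm rem}|^2=O(\eta).\tag{5}$$

*Controlling the means.* By Cauchy–Schwarz, $\nu_u\nu_u^\top\preceq\mathbb E[x_ux_u^\top/(1+|x_u|^2)]$. The argument for (3), applied to $A$, therefore gives with high probability
$$\sum_{u\in J}(A\nu_u)(A\nu_u)^\top\preceq2\eta B\,I.\tag{6}$$
Apply (F1) to the matrices $\nu_u\nu_u^\top$ and $\nu_v'\nu_v'^\top$, viewed as vectors. With high probability, $\frac1B\sum_u\nu_u\nu_u^\top\otimes\nu'_{\sigma u}\nu_{\sigma u}'^\top$ differs negligibly from $\frac1{B|J|}\big(\sum_u\nu_u\nu_u^\top\big)\otimes\big(\sum_v\nu_v'\nu_v'^\top\big)$. After projecting by $A\otimes A'$, its norm is at most $5\eta^2/a_t$. Cauchy–Schwarz now shows that, simultaneously for all weights $|w_u|\le2$,
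$$\Big|\frac1B\sum_{u\in J}w_uA\nu_u\Big|=O(\sqrt\eta),\qquad\Big\|\frac1B\sum_{u\in J}w_uA\nu_u(A'\nu'_{\sigma u})^\top\Big\|_F=O(\eta/\sqrt{a_t}).\tag{7}$$

*Bounding the error terms.* We bound the contribution of each part of $D_u$ to $K_t$ in Frobenius norm. A quadratic part is uncorrelated with every linear function of the entries of either matrix, because each of its terms involves two distinct links. So all such covariances vanish, and the following parts remain.

- *The part $\operatorname{Cov}(\Psi^{\rm rem},\Psi')$.* We apply (F2), with the expectation including the weighted average over $u$. By (3) and (5), the contribution is $O(\eta^{3/2})$.

- *The part $\operatorname{Cov}(\Psi^{\rm lin}+\Psi^{\rm quad},\Psi'^{\rm rem})$.* By (6), the second-moment matrix of $(A\otimes A)\Psi_u^{\rm lin}$, summed over $u$ and divided by $B$, has norm $O(\eta^2)$. That of $\Psi_u^{\rm quad}$ has norm at most $2\|f\otimes f\|^2\le2\eta^2$. So (F2) and (5) give $O(\eta^{3/2})$.

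- *The part $\operatorname{Cov}(\Psi^{\rm lin},\Psi'^{\rm lin})$.* This is a sum of four copies of $\nu_u\nu_{\sigma u}'^\top\otimes\gamma K$, up to the order of the tensor factors. By (7) and $\|K\|_F\le\sqrt\eta$, it contributes $O(\eta^{3/2}/\sqrt{a_t})$.

- *The part $g^\top\operatorname{Cov}(h_u,\Psi'_{\sigma u})$, and its mirror image.* By (F2) and (5), $\|\operatorname{Cov}(h_u,\Psi_{\sigma u}'^{\rm rem})\|_F=O(\sqrt{\eta/B})$. Row $z$ of $\operatorname{Cov}(h_u,\xi'_{\sigma u})$ is $\gamma f'_{\sigma z}/\sqrt\lambda$ if $z\in U_t\cap S$ and $\sigma z\in V'_{t-1}$, and is zero otherwise. This matrix does not depend on $u$ and has Frobenius norm at most $\lambda^{-1/2}$. With (7) we get $\|\frac1B\sum_uw_u\operatorname{Cov}(h_u,\Psi'_{\sigma u})W'\|_F=O(\sqrt{\eta/B})$ for all weights. By (4), the contribution is $O(\eta^{3/2})$.

- *The part $\operatorname{Cov}(\Psi^{\rm quad},\Psi'^{\rm quad})$.* Let $\mathsf F$ swap the two tensor factors. This part equals
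$$\omega_u\omega'_{\sigma u}\gamma^2\Big[(K\otimes K)(I+\mathsf F)-2\sum_{w\in J_{t-1}}f_w^{\otimes2}\big(f_{\sigma w}'^{\otimes2}\big)^\top\Big].$$
The matrix with rows $f_w^{\otimes2}$ has Frobenius norm at most $\sqrt\eta$. As a submatrix of $f\otimes f$, it has operator norm at most $\eta$. So the last sum contributes $O(\eta^{3/2})$.

Altogether, with $\hat K=AKA'$,
$$K_t=\kappa\gamma^2\,Q_t(\hat K\otimes\hat K)(I+\mathsf F)Q_t'+\Delta,\qquad\|\Delta\|_F=O(\eta^{3/2}/\sqrt{a_t}),\tag{8}$$
where $\kappa\ge\frac1{2B}\sum_{u\in J}\omega_u\omega'_{\sigma u}$.

*The main term.* By Chebyshev's inequality, $\sum_{u\in J}|\xi_u|^2\le2B$ with high probability. On $\mathcal E$ this gives $\sum_{u\in J}|m_u|^2=O(B/p_t)$, and so $\sum_{u\in J}1/\omega_u=O(B/p_t)$. Hence for at least half of $J$, both $\omega_u$ and $\omega'_{\sigma u}$ are $\Omega(p_ta_t)$. Thus $\kappa=\Omega(\alpha^3p_t^8)$. For small $c_0$, the number $\tau=\kappa\gamma^2(\operatorname{tr}K)^2$ is therefore at least $2\tau_t$.

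By (F3) and (2), $\operatorname{tr}\hat K\ge0.98\operatorname{tr}K$. The matrix $(\hat K\otimes\hat K)(I+\mathsf F)$ has trace $(\operatorname{tr}\hat K)^2+\operatorname{tr}\hat K^2\ge0.95(\operatorname{tr}K)^2$. Its Frobenius norm is at most $2\|K\|_F^2\le2\cdot10^{-4}\eta(\operatorname{tr}K)^2$. We apply (F3) again, now with corank $\eta^{-2}$. The main term of (8) thus has trace at least $0.9\tau$ and Frobenius norm at most $2\cdot10^{-4}\eta\tau$.

Finally, $|\operatorname{tr}\Delta|\le\sqrt{M_t}\,\|\Delta\|_F=O(\eta^{1/4}/\sqrt{a_t})$. Since $\eta^{1/4}\le\beta^{60\cdot2^t}$, this bound is at most $10^{-3}\tau$. In particular $\|\Delta\|_F\le10^{-3}\eta\tau$. We conclude that $\operatorname{tr}K_t\ge\tau/2\ge\tau_t$ and $\|K_t\|_F\le\eta\operatorname{tr}K_t/100$, which is (2). ∎

**Reading Off the List.** It remains to analyze Steps 4 and 5.

*Proof of Proposition 3.* Use the exposure for $J=J_{T+1}$ and assume (2). Write $\eta=\eta_T$ and $x_T(u)=x_u=m_u+\xi_u$ as before. Our parameters satisfy $\eta^{1/3}\le L^{-9}$, $\eta^{-1/3}\ge\log^2B$, and $a_{T+1}\gamma\tau_T\ge8/L$. As in Lemma 9, with high probability $\mathcal E$ implies that $\sum_u|x_u|^2$ and $\sum_{u\in J}|m_u|^2$ are at most $LB$ in both matrices. All further claims hold with high probability and assume these bounds.

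Let $\Xi$ have rows $\xi'_{\sigma u}$ for $u\in J$, and zero rows elsewhere in $V_{T+1}$. By convex concentration, all rows have norm at most two. By Hoeffding's inequality, given one row at a time, all inner products between distinct rows are at most $\eta^{1/3}$ in absolute value. Thus $L^2\Xi\in\mathcal K$. Since $y$ is the projection of $x$ onto $\mathcal K$,
$$\langle x-y,\Xi\rangle\le\frac{\langle x-y,y\rangle}{L^2}\le\frac{\|x\|_F^2}{4L^2}\le\frac BL.$$
The sum $\langle x,\Xi\rangle$ has mean $|J|\gamma\operatorname{tr}K_T\ge8B/L$ and variance $O(B+\sum_u|m_u|^2)$. So it is at least $7B/L$, and $\langle y,\Xi\rangle\ge6B/L$.

Since $y\in\mathcal K$, every set $X$ of blocks satisfies
$$\Big|\sum_{u\in X}y_u\Big|^2\le L^4\big(4|X|+\eta^{1/3}|X|^2\big).\tag{9}$$
The matrix $y$ is computed from $Y$ alone, so it is independent of $\sigma$ on $J$. By (F1), the sum $\sum_{u\in J}\langle y_u,m'_{\sigma u}\rangle$ is within $B^{0.7}$ of $\langle\sum_Jy_u,\sum_{\sigma J}m_v'\rangle/|J|$. By (9), the latter is at most $2L^{5/2}\eta^{1/6}B\le2B/L^2$ in absolute value. Therefore
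$$\sum_{u\in J}\langle y_u,x'_{\sigma u}\rangle\ge5B/L.$$

The true pairs that are not returned contribute at most $\sum_v|x_v'|/L^2\le B/L$ to this sum. If $N$ true pairs are returned, they contribute at most $2L^2\sqrt{NLB}$. Hence $N\ge4B/L^7$.

Finally, let $X$ be the set of blocks returned together with a given $v$. Then $|\sum_{u\in X}y_u|\ge|X|/L^2$, and (9) gives $|X|\le8L^8$. So the output is $L^9$-good. Lemma 7 and a union bound over the rounds complete the proof. ∎

## Conclusions

We showed that random shared structure can be recovered exactly from polynomially many graphs, whatever the rest of each graph looks like. The running time is polynomial when a constant fraction of the blocks is shared, and its exponent grows only logarithmically as that fraction shrinks. Thus neither the number of graphs nor the freedom of their individual blocks is by itself a computational barrier.

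Our guarantee has limits. The constants are far too large for practical use, the partitions into blocks are given, and the adversary must act before the shared parameters and their order are drawn. Removing any of these restrictions is a natural next step, as is a reduction from planted clique that covers $s$ above $\sqrt B$.

## Appendix: Proof of Lemma 8

For $X\in\{J,J^*\}$, let $P_X$ be the matrix with ones at the positions $(u,\sigma u)$ for $u\in X$, and put $N_X=g^\top P_Xg'/B$. We want to compute $N_J$.

We interpolate from independent matrices to the true ones. Under $\mathbb E_\vartheta$, for $\vartheta\in[0,1]$, each $u\in J$ is independently *coupled* with probability $\vartheta$. If $u$ is coupled, then $(\zeta_u,\zeta'_{\sigma u})$ has its true law. Otherwise its two components are independent, with their true marginals. Put $k_X(\vartheta)=\mathbb E_\vartheta N_X$.

The quantities $\mathbb Eg$ and $d_u=\mathbb E|g_u|^2$ depend on neither $\sigma$ nor $\vartheta$, and $\sum_ud_u\le B$. By (F1) and Markov's inequality, with high probability over $\sigma$,
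$$k_X(0)=\bar g_X\bar g_{\sigma X}'^\top+\text{negligible},\qquad\sum_{u\in J}d_ud'_{\sigma u}\le B^{3/2}.\tag{10}$$
We fix such a $\sigma$.

**Removing One Block.** Let $Z=(I+H)^{-1}$. For $u\in J$, let $Z^u$ be the inverse of $I+H$ with row and column $u$ deleted, padded with zeros, and put $g^u=Z^u\Psi$. Neither depends on $\zeta_u$. Solving $(I+H)g=\Psi$ for row $u$ gives
$$g=g^u+r_ug_u^\top,\qquad g_u=c_u\big(\Psi_u+g^{u\top}h_u\big),$$
where $r_u=e_u-Z^uh_u$ and $c_u=1/(1+h_u^\top Z^uh_u)$. We have $|h_u|^2\le\varepsilon$, and $Z^u$ is a contraction with positive semidefinite symmetric part. So $|r_u-e_u|\le\sqrt\varepsilon$ and $1-\varepsilon\le c_u\le1$. With $\rho_u=r_u^\top P_Xr'_{\sigma u}$, we obtain
$$BN_X=\rho_u\,g_ug_{\sigma u}'^\top+\text{terms that depend on at most one of }\zeta_u,\zeta'_{\sigma u}.\tag{11}$$
Here $\rho_u=1+O(\sqrt\varepsilon)$ for $X=J$, and $\rho_u=O(\sqrt\varepsilon)$ for $X=J^*$.

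**Concentration.** We claim that, uniformly in $\vartheta$,
$$\mathbb E_\vartheta\|N_X-k_X(\vartheta)\|_F^2=O(B^{-1/2}).\tag{12}$$
First fix the set of coupled blocks. Put $v=Z^\top P_Xg'$, so that $\|v\|_F^2\le B$. We change one entry of $\zeta_u$ and mark the new values with hats.

If the entry is $Y_{zu}$ with $z\in U_t$, then $\hat g-g=-\hat Z(\hat H-H)g=-Z(\hat H-H)\hat g$. The first form gives $\|\hat g-g\|_F\le(|g_z|+|g_u|)/\sqrt\lambda\le1$. The second form then shows that $BN_X$ changes by at most
$$\big((1+|g_u|)|v_z|+(1+|g_z|)|v_u|\big)/\sqrt\lambda.$$

Any other entry $Y_{uw}$ changes only $\Psi_u$, by at most some number $\ell_w$. We can take $\ell_w=q^{-1/2}$ in round zero and $\ell_w=O(|f_{t-1}(w)|)$ later, so $\sum_w\ell_w^2=O(\log B)$. In this case $\|\hat g-g\|_F\le\ell_w$, and $BN_X$ changes by at most $\ell_w|v_u|$.

Summed over all entries, the squared changes of $g$ and of $BN_X$ are both $O(B\log B)$. A link changes one entry of each matrix, which adds a cross term of norm at most $\|\hat g-g\|_F\|\hat g'-g'\|_F=O(\|\hat g-g\|_F)$. So the Efron–Stein inequality bounds the conditional variance of $N_X$ by $O(\log B/B)$.

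By (11), switching whether $u$ is coupled changes the conditional mean of $N_X$ by $O(\sqrt{d_ud'_{\sigma u}}/B)$. Efron–Stein and (10) bound the variance of this mean by $O(B^{-1/2})$. This proves (12).

**The Derivative.** Let $\mathbb E_u^1$ and $\mathbb E_u^0$ integrate over $(\zeta_u,\zeta'_{\sigma u})$ in the coupled and the uncoupled state, with everything else fixed. Let $\operatorname{Cov}_u$ be the covariance under $\mathbb E_u^1$. By (11),
$$\frac{dk_X}{d\vartheta}=\frac1B\sum_{u\in J}\mathbb E_\vartheta\big(\mathbb E_u^1-\mathbb E_u^0\big)\big[\rho_ug_ug_{\sigma u}'^\top\big].\tag{13}$$
In the term for $u$, we write $\approx$ for equality up to an error whose expected Frobenius norm is $O(B^{-1/2})(1+d_u+d'_{\sigma u})$. Such errors add $O(B^{-1/2})$ to (13).

The scalars $\rho_u$ and $h_u^\top Z^uh_u$ are quadratic in the entries at $u$ and $\sigma u$. In terms of the centered entries, their linear and quadratic coefficients have total squared norm $O(1/B)$. By (F4), $\rho_u$ and $c_u$ therefore have variance $O(1/B)$ under both $\mathbb E_u^0$ and $\mathbb E_u^1$. Also, $g^{u\top}h_u$ has a bounded fourth central moment, because $\|g^u\|_F^2\le\lambda$. So $\mathbb E_u^0|g_u|^4=O\big((1+\mathbb E_u^0|g_u|^2)^2\big)$. By Cauchy–Schwarz, we may replace $\rho_u$, $c_u$, and $c'_{\sigma u}$ by their conditional means, up to $\approx$.

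Since $\operatorname{Cov}(h_u,h'_{\sigma u})=(\gamma/\lambda)P_{J^*}$, the two means of $\rho_u$ differ by
$$\delta_u=\mathbb E_u^1\rho_u-\mathbb E_u^0\rho_u=\frac\gamma\lambda\sum_{z\in J^*}\big(Z^{u\top}P_XZ'^{\sigma u}\big)_{z,\sigma z},\qquad|\delta_u|\le\varepsilon.$$
The matrix $Z-Z^u$ has rank one and norm at most two. Hence $\delta_u=\delta_X+O(1/B)$, where $\delta_X$ is the same expression with $Z$ and $Z'$. Put $\mathbb E_u^\vartheta=\vartheta\mathbb E_u^1+(1-\vartheta)\mathbb E_u^0$. Then
$$\big(\mathbb E_u^1-\mathbb E_u^0\big)\big[\rho_ug_ug_{\sigma u}'^\top\big]\approx\big(\mathbb E_u^0\rho_u+(1-\vartheta)\delta_u\big)\operatorname{Cov}_u(g_u,g'_{\sigma u})+\delta_u\mathbb E_u^\vartheta\big[g_ug_{\sigma u}'^\top\big].$$

To compute the covariance, we expand $g_u=c_u(\Psi_u+g^{u\top}h_u)$ and its primed version. We then replace $g^u$ by $g$, and likewise for $g'$. This is allowed because $\|g-g^u\|_F\le2|g_u|$, while the covariances of $h_u$ with $\Psi'_{\sigma u}$ and with $h'_{\sigma u}$ have norms at most $\lambda^{-1/2}$ and $\lambda^{-1}$. We obtain
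$$\operatorname{Cov}_u(g_u,g'_{\sigma u})\approx(\mathbb E_u^0c_u)(\mathbb E_u^0c'_{\sigma u})\big(D_u+\gamma\varepsilon N_{J^*}\big).$$
Substituting into (13) gives
$$\frac{dk_X}{d\vartheta}=\mathbb E_\vartheta[\delta_XN_J]+\mathbb E_\vartheta\Big[\frac1B\sum_{u\in J}\varrho_{X,u}\big(D_u+\gamma\varepsilon N_{J^*}\big)\Big]+O(B^{-1/2}),$$
with random scalars $\varrho_{J,u}=1+O(\sqrt\varepsilon)$ and $\varrho_{J^*,u}=O(\sqrt\varepsilon)$.

**Solving the Equation.** By (12), we may replace $N_J$ and $N_{J^*}$ on the right by their means, at a cost of $O(B^{-1/4})$. The pair $k=(k_J,k_{J^*})$ thus satisfies the linear system
$$\frac{dk}{d\vartheta}=\mathsf A(\vartheta)k+\Big(\mathbb E_\vartheta\frac1B\sum_{u\in J}\varrho_{X,u}D_u\Big)_{X\in\{J,J^*\}}+O(B^{-1/4}),$$
where $\mathsf A(\vartheta)$ is a $2\times2$ matrix of scalars of size $O(\varepsilon)$. Its propagator $\mathsf P(\vartheta)$ from time $\vartheta$ to time one is $I+O(\varepsilon)$.

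By variation of constants and (10), $k_J(1)$ equals the right side of (1) up to a negligible error. Here $b_X=\mathsf P_{JX}(0)$, $\widetilde{\mathbb E}=\int_0^1\mathbb E_\vartheta\,d\vartheta$, and
$$w_u=\mathsf P_{JJ}(\vartheta)\varrho_{J,u}+\mathsf P_{JJ^*}(\vartheta)\varrho_{J^*,u}=1+O(\sqrt\varepsilon).$$
For small $\varepsilon$, we have $|b_X|\le2$ and $w_u\in[1/2,2]$. Finally, (12) at $\vartheta=1$ shows that with high probability $N_J$ differs negligibly from $k_J(1)$. ∎
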